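# Near-Optimal Self-loop Compensation of Random Signed Networks from Doubly Logarithmic Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**—A signed network can be stabilized by giving each agent a self-loop gain. The cheapest gains solve a semidefinite program involving every edge weight, whereas the known one-hop rule can be far from cheapest. This paper determines how far an agent must see to close this gap in undirected networks with $n$ agents, bounded degree and bounded independent random weights. Suppose that the graph and the weight distributions are known in advance, and fix $\varepsilon>0$. Then nonnegative gains can be chosen from the realized weights within $O(\log\log n)$ hops so that the whole network is stable with probability at least $1-1/n$, and the expected total gain is within $\varepsilon n$ of the centralized optimum. If the signs are fair coin flips and gains of either sign are allowed, one universal rule does the same for the net gain, knowing only bounds on the degree and on $n$. The order $\log\log n$ is optimal in both settings. A near-optimal rule that must stabilize every sign pattern needs $\Omega(\log n)$ hops.

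**Index Terms**—Signed Laplacian; self-loop compensation; distributed stabilization; local algorithms; semidefinite programming; structural balance.

## I. Introduction

Antagonistic interactions can make a diffusively coupled network unstable, because a Laplacian with negative weights need not be positive semidefinite. Its inertia has been related to the components of the positive and negative subgraphs [1] and to effective resistances [2]. These quantities are global, and an agent cannot read them from its own neighborhood.

Shao and Pan [3] proposed to restore stability by *self-loop compensation*, in which each agent damps its own state. If every agent uses twice the total magnitude of its negative edges, one recovers the stable dynamics of Altafini [4]. They proved that this one-hop rule has the least total gain on structurally balanced networks. They also showed that imbalanced networks need less, but the smaller gains they give depend on an eigenvalue of the whole network. Adaptive laws [5] find stabilizing gains without global information, but do not minimize them. This leaves a basic question: how much of the network must an agent see for the compensation to be both stabilizing and nearly cheapest?

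The closest work concerns semidefinite programs and spectra of sparse random graphs. Minimum compensation is dual to a Max-Cut type relaxation. For such a relaxation on Erdős–Rényi graphs, Fan and Montanari [6] gave a local primal solution and a degree-based dual certificate whose values agree within a factor $8/9$. Following Bilu and Linial [7], Mohanty, O'Donnell and Paredes [8] showed that a random signing of a $d$-regular graph has norm at most $2\sqrt{d-1}+o(1)$, provided that all balls of radius $\gg(\log\log n)^2$ contain at most one cycle. The results of [6] and [8] rely on tree-like neighborhoods.

Two obstacles arise on a general graph. First, an unstable mode may be spread over the network and invisible in every small ball. Second, stability has to hold everywhere, since one undercompensated region is enough to destroy it.

Our contributions concern undirected networks of bounded degree with bounded weights.

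1) For every graph and every family of independent weights, there is a nonnegative rule of radius $R$ whose expected cost is within $\varepsilon n$ of the optimum and whose failure probability is at most $n\exp(-e^{cR})$, once $R$ exceeds a constant (Theorem 1). The rule is designed from the graph and the weight distributions. Nothing is assumed about girth, expansion or the bias of the signs.

2) For independent fair signs and gains of either sign, the same guarantees hold for the net gain, with one rule that does not depend on the graph (Theorem 2).

3) The doubly exponential dependence on $R$ is optimal, so the required radius is $\Theta(\log\log n)$. Without independence, or for worst-case signs, it is $\Omega(\log n)$ (Theorem 3 and Remark 3).

Notation and standard tools are collected in §II, and local rules are defined in §III. In §IV we show when stability of balls implies stability of the network. The rules are constructed in §V and the lower bounds are proved in §VI. We conclude in §VII.

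## II. Preliminaries

### A. Notations

We write $|x|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $t_+=\max\{t,0\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute row sum. The matrix units are $E_{ij}$, and $H[B]$ is the principal submatrix of $H$ on $B$. On symmetric matrices, $H\mapsto\operatorname{tr}e^H$ is convex and is monotone for $\preceq$.

Let $H$ be symmetric with orthonormal eigenpairs $(\lambda_a,v_a)$. The *form with multiplier $\mu$ at $H$* is
$$q(K,K')=\sum_{a,b}\mu(\lambda_a,\lambda_b)(v_a^TKv_b)(v_a^TK'v_b),\qquad q(K)=q(K,K).$$
For $f\in C^1$, let $f[\lambda,\lambda']$ be its divided difference. The Daleckii–Krein formula [9, Ch. V] states that the derivative of $f(H)$ in a direction $K$ has entries $f[\lambda_a,\lambda_b]\,v_a^TKv_b$ in the eigenbasis.

For a bounded Lipschitz function $F$ of a standard Gaussian vector, the Poincaré and logarithmic Sobolev inequalities state that
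$$\operatorname{Var}F\le\mathbb E|\nabla F|^2,\qquad \operatorname{Ent}(F^2)\le2\,\mathbb E|\nabla F|^2,$$
where $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$. We also use the entropy inequality $\mathbb E[UX]\le\operatorname{Ent}X+\mathbb EX\,\log\mathbb Ee^U$, valid for bounded $U$ and bounded $X\ge0$. All three are in [10].

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes and maximum degree at most $\Delta\ge3$. The ball $B(i,r)$ has at most $\Delta^{r+1}$ nodes. Write $i\simeq j$ if $i$ and $j$ are equal or adjacent. Let $\mathcal M$ be the space of symmetric matrices with $H_{ij}=0$ unless $i\simeq j$. A matrix $H\in\mathcal M$ is *$r$-stable* if $H[B(i,r)]\preceq0$ for all $i$. A signing is *structurally balanced* if each edge $ij$ has sign $s_is_j$ for some $s\in\{\pm1\}^n$.

We need three elementary inequalities. If $K\in\mathcal M$ and $X\succeq0$, then
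$$\operatorname{tr}(KXK)\le(\Delta+1)\max_iX_{ii}\,\|K\|_F^2,\tag{1}$$
because each row of $K$ has at most $\Delta+1$ nonzero entries and $\|X[B]\|\le\operatorname{tr}X[B]$.

If $K_e\in\mathcal M$ satisfy $\|\sum_ex_eK_e\|_F\le\Lambda|x|$ for all $x$, and $q$ is a positive semidefinite form on $\mathbb R^{n\times n}$, then taking traces gives
$$\sum_eq(K_e)\le\Lambda^2\sum_{i\simeq j}q(E_{ij}).\tag{2}$$

Finally, if $\|H\|_\infty\le h$, $(H-\operatorname{diag}z)v=\lambda v$ and $z_i+\lambda\ge2h$, then the Cauchy–Schwarz inequality gives
$$v_i^2\le\frac1{4h}\sum_j|H_{ij}|v_j^2.\tag{3}$$

## III. Compensated Dynamics and Local Rules

Let $W=[w_{ij}]$ be the weighted adjacency matrix and $\mathcal L=\operatorname{diag}(W\mathbf 1)-W$ the signed Laplacian. The compensated network is
$$\dot x=-\mathcal L^kx,\qquad\mathcal L^k=\mathcal L+\operatorname{diag}k.$$
The centralized optima, with nonnegative gains and with real gains, are
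$$\kappa=\min\{\mathbf 1^Tk:k\ge0,\ \mathcal L^k\succeq0\},\qquad\kappa_\pm=\min\{\mathbf 1^Tk:\mathcal L^k\succeq0\}.$$
Both kinds of gain occur in [3]. The one-hop rule $\delta_i=\sum_j(|w_{ij}|-w_{ij})$ is nonnegative, while the gains of [3, Theorem 6] can be negative.

**Definition 1.** A *rule of radius $R$* assigns to each agent $i$ a gain $k_i$ that is a measurable function of the weights of the edges inside $B(i,R)$. The rule is *universal* if $k_i$ depends only on the isomorphism class of this rooted weighted ball, by one formula for all graphs.

Such a rule can be evaluated after $R$ rounds of communication. We do not restrict local computation.

In the proofs of §III–§V we rescale so that $|w_e|\le1/(2\Delta)$, which gives $\|\mathcal L\|_\infty\le1$. We fix $\eta\in(0,1/2]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Delta$, $\eta$ and the norm bound $h$ in use.

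Let $\theta\in\mathbb R^{\mathcal E}$ be standard Gaussian. Independent weights can be written as $w_e=\varphi_e(\theta_e)$ with $\varphi_e$ nondecreasing.

**Definition 2.** A *field* is a bounded measurable map $\theta\mapsto H(\theta)\in\mathcal M$.

- It has *radius $\rho$* if row $i$ depends only on the $\theta_e$ with $e$ inside $B(i,\rho)$.
- It is *$\Lambda$-Lipschitz* if $\|H(\theta)-H(\theta')\|_F\le\Lambda|\theta-\theta'|$.
- It has *level $p$* if $\mathbb E\operatorname{tr}e^{pH}\le4n$.

A field of level $p$ has an eigenvalue $\ge\eta$ with probability at most $4ne^{-\eta p}$. We smooth functions by
$$\mathsf SF(\theta)=\mathbb E_{\theta'}F\big(\sqrt{1-\eta^2}\,\theta+\eta\theta'\big),$$
where $\theta'$ is an independent copy of $\theta$. Smoothing preserves expectations, radii, Lipschitz bounds, norm bounds and semidefinite inequalities.

**Lemma 1.** *Let $H$ be a field with $\|H\|_\infty\le h$.*

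1) *For every $x$, $\sum_e|(\partial_e\mathsf SH)x|^2\le(\Delta+1)h^2\eta^{-2}|x|^2$.*

2) *If $H$ has radius $\rho\ge1$, then $\mathsf SH$ is $(h\Delta^{\rho+1}/\eta)$-Lipschitz.*

3) *If $\varphi:\mathbb R\to[-a,a]$ is nondecreasing, then $\mathbb E|\mathsf S^t\varphi-\varphi|\le t\eta a$ for $t\in\mathbb N$. Hence $\sum_{i,j}\mathbb E|(\mathsf S^tA-A)_{ij}|\le t\eta n$ for $A=-\mathcal L$ and for $A=W$.*

*Proof.* Differentiating the Gaussian kernel gives $|\nabla\mathsf SF|\le\eta^{-1}\sup|F|$ for scalar $F$. For 1), apply this to $F=(Hx)_i$, which is bounded by $h\max_{j\simeq i}|x_j|$. For 2), apply it to each entry, and note that an edge lies in at most $\Delta^{\rho+1}$ balls of radius $\rho$.

For 3), write $\varphi$ as a constant plus a mixture of threshold indicators of total mass at most $2a$. The process $\theta\cos u+\theta'\sin u$ is stationary in $u$ and crosses a threshold at most twice per period. A crossing in $[0,\arcsin\eta]$ therefore has probability at most $\eta/2$. This proves the case $t=1$. The general case follows since $\mathsf S$ contracts $L^1$. ∎

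## IV. From Local to Global Stability

Stability of all balls does not by itself exclude a delocalized unstable mode. Either of the following properties makes such a mode very unlikely.

**Definition 3.** A field $H$ is *$\gamma$-admissible* if one of the following holds.

(a) $H\preceq\operatorname{diag}\xi$ for some $\xi(\theta)\in[0,3]^n$ with $\mathbb E\xi_i\le\gamma$ for all $i$. Here $\xi$ need not be local.

(b) For every gauge $s\in\{\pm1\}^n$, replacing each $\theta_{ij}$ by $s_is_j\theta_{ij}$ replaces each $H_{ij}$ by $s_is_jH_{ij}$.

Both properties are preserved by $\mathsf S$. They are also preserved by subtracting a nonnegative diagonal field, which in case (b) must be gauge invariant.

**Proposition 1.** *For $h\ge1$ there are $\gamma,C>0$ with the following property. Let $\Lambda,p\ge1$, and let $r\ge C\log(2\Lambda p)$ be an integer. Let $H$ be a $\gamma$-admissible, $\Lambda$-Lipschitz field that is $r$-stable and satisfies $\|H\|_\infty\le h$ for every $\theta$. Then $\mathsf SH-2\eta I$ has level $p$.*

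*Proof.* Put $M=\mathsf SH-\eta I$, and let $P$ be its spectral projection on $(0,\infty)$. The $(i,i)$ entry of $(I+\mathsf SH/h)^r$ is unchanged if $\mathsf SH$ is restricted to $B(i,r)$, so it is at most $1$. Since $(I+\mathsf SH/h)^r\succeq(1+\eta/h)^rP$,
$$P_{ii}\le\omega:=(1+\eta/h)^{-r}.\tag{4}$$

Let $f(\lambda)=\cosh(p(\lambda-\eta)_+)-1$, $Y=f(M)$ and $X=Y^2$. As $e^{p(\lambda-\eta)}\le2f+2\le f^2+3$, it suffices to prove $\mathbb E\operatorname{tr}X\le n$.

We first bound the derivatives of $Y$ with a constant that does not depend on $p$. The function $f$ is $C^1$, vanishes below $\eta$, and satisfies $0\le f'\le p(f+1)$. Therefore
$$f[\lambda,\lambda']^2\le\frac{f(\lambda)^2+f(\lambda')^2}{\eta^2}+2p^2\big(f(\lambda)^2+f(\lambda')^2+1\big)1_{\{\lambda,\lambda'>0\}}.$$
By the Daleckii–Krein formula,
$$\|\partial_eY\|_F^2\le2\eta^{-2}\|(\partial_eM)Y\|_F^2+4p^2\|P(\partial_eM)Y\|_F^2+2p^2\|P\,\partial_eM\|_F^2.$$
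Now sum over $e$. Lemma 1 bounds the first term. Since $\|PE_{ij}Y\|_F^2=P_{ii}X_{jj}$, inequalities (2) and (4) bound the other two by
$$4p^2\Lambda^2(\Delta+1)\,\omega\,(\operatorname{tr}X+n).$$
For large $C$, the factor in front of the last parenthesis is at most $1$. Thus
$$\sum_e\|\partial_eY\|_F^2\le C_0\operatorname{tr}X+n,\qquad C_0=2(\Delta+1)h^2\eta^{-4}+1.\tag{5}$$

*Case (a).* Put $\bar\xi=\mathsf S\xi$. Since $X$ is supported on eigenvalues of $M$ above $\eta$,
$$\eta\operatorname{tr}X\le\operatorname{tr}(MX)\le\sum_i\bar\xi_iX_{ii}.$$
Apply the logarithmic Sobolev inequality to the norm of each column of $Y$. With (5), this gives $\sum_i\operatorname{Ent}X_{ii}\le2C_0\mathbb E\operatorname{tr}X+2n$.

Take $t=(2C_0+3)/\eta$ and $\gamma=e^{-3t}$. By convexity, $\mathbb Ee^{t\bar\xi_i}\le1+\gamma e^{3t}=2$. The entropy inequality then yields
$$t\eta\,\mathbb E\operatorname{tr}X\le(2C_0+1)\,\mathbb E\operatorname{tr}X+2n,$$
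so $\mathbb E\operatorname{tr}X\le n$.

*Case (b).* A gauge $s$ multiplies $Y_{ij}$ by $s_is_j$. Suppose that $i\ne j$ and that the Hermite polynomial with multi-index $\nu$ occurs in $Y_{ij}$. Then the edge set $\{e:\nu_e\text{ odd}\}$ has odd degree exactly at $i$ and $j$, so it contains a path between them. Hence $\sum_e\nu_e\ge\operatorname{dist}(i,j)$, and
$$\mathbb E|\nabla Y_{ij}|^2\ge\ell\,\mathbb EY_{ij}^2\quad\text{whenever }\operatorname{dist}(i,j)\ge\ell.$$
Take $\ell=\lceil2C_0+2\rceil$. From $Y=YP$ and (4) we get $Y_{ij}^2\le\omega X_{ii}$. For large $C$ we have $\omega\Delta^\ell\le1/2$, so pairs at distance at least $\ell$ carry at least half of $\operatorname{tr}X=\sum_{i,j}Y_{ij}^2$. By (5),
$$(C_0+1)\,\mathbb E\operatorname{tr}X\le C_0\,\mathbb E\operatorname{tr}X+n.\qquad∎$$

**Corollary 1.** *Let the weights have fixed magnitudes at most $1$ and independent fair signs. Let $\lambda$ be the largest spectral radius of a ball of radius $r$ with weights $|w_e|$. For every $\varepsilon>0$ there are $c,r_0>0$, depending only on $\Delta$ and $\varepsilon$, such that*
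$$\mathbb P(\|W\|>\lambda+\varepsilon)\le n\exp(-e^{cr})\qquad(r\ge r_0).$$

*Proof.* Rescale, and write $w_e=|w_e|\operatorname{sgn}\theta_e$. The field $\mathsf SW-\lambda I$ is $r$-stable, satisfies (b), and is $(\Delta^2/\eta)$-Lipschitz. So $\mathsf S^2W-(\lambda+2\eta)I$ has level $p=e^{cr}$ for large $r$.

By symmetry and Lemma 1, $\mathbb E[\mathsf S^2W\mid W]=\alpha W$ with $|1-\alpha|\le2\eta$. Jensen's inequality shows that $\alpha W-(\lambda+2\eta)I$ also has level $p$. Thus $\lambda_{\max}(W)\le\lambda+4\eta$ except with probability $4ne^{-\eta p}$. The same holds for $-W$. Take $\eta$ small and decrease $c$. ∎

**Remark 1.** A ball with at most one cycle has spectral radius at most $2\sqrt{\Delta-1}$. For fixed $\Delta$ and $\varepsilon$, Corollary 1 therefore lowers the radius $(\log\log n)^2$ of [8] to $O(\log\log n)$, and it allows arbitrary balls. The use of Gaussian functional inequalities to exclude outlying eigenvalues is familiar from [11].

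**Example 1.** For every $R$ there is a connected cubic graph $\Gamma_R$ of girth greater than $2R+1$ with $N\le e^{CR}$ nodes [12]. Give it independent fair weights $\pm1$. The rule $\delta$ costs $3N$ in expectation.

Put $t=2\sqrt2+0.02$. By Corollary 1, the gains $(t-\sum_jw_{ij})_+$ give $\mathcal L^k\succeq0$ with probability tending to $1$ as $R\to\infty$. Each has mean $t+(3-t)/8<2.87$. Using $\delta$ when they fail shows that $\mathbb E\kappa\le2.88N$ for large $R$.

## V. Near-Optimal Self-loop Compensation

### A. Local Repair

To use Proposition 1 we must stabilize every ball, at low cost and in a Lipschitz manner.

**Lemma 2.** *For $h\ge1$ there is $C$ such that, for every integer $m\ge C$, there is a map $z=z_m$ from $\{H\in\mathcal M:\|H\|_\infty\le h\}$ to $[0,C]^n$ with the following properties.*

1) *The entry $z_i$ is given by a universal, gauge-invariant formula in $H[B(i,8^m)]$. It vanishes if $H[B(i,m)]\preceq0$.*

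2) *$|z(H)-z(H')|\le\sqrt{6\Delta m}\,\|H-H'\|_F$.*

3) *$H-\operatorname{diag}z-2\eta I$ is $\lfloor m/C\rfloor$-stable.*

4) *If $y\in[0,3]^n$ and $H\preceq\operatorname{diag}y$, then $\mathbf 1^Tz\le\mathbf 1^Ty+\eta n$.*

*Proof.* Put $T=9h/\eta$, $\beta=5h+T$, $N=\lceil Tm2^m\rceil$ and $\sigma=T/N$. Starting from $z^0=0$, define
$$X^t=\Big(I+\frac{H-\operatorname{diag}z^t}\beta\Big)^m,\qquad z_i^{t+1}=\big(z_i^t+\sigma(X_{ii}^t-1)\big)_+ ,$$
and let $z=N^{-1}\sum_{t<N}z^t$.

We first show that $z^0,\dots,z^N$ lie in the box $Q=[0,4h+T]^n$. Suppose this holds up to time $t<N$. Up to that time $0\preceq X^u\preceq2^mI$, so each step raises an entry by at most $1$. Let $z_*$ be the largest entry up to time $t+1$. Telescoping gives $\sigma\sum_{u\le t}X^u_{jj}\le z_*+T$ for all $j$.

Nonpositive eigenvalues of $H-\operatorname{diag}z^u$ contribute at most $1$ to $X^u_{ii}$. Applying (3) to the others gives
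$$X^u_{ii}-1\le\frac1{4h}\sum_j|H_{ij}|X^u_{jj}\quad\text{whenever }z_i^u\ge2h.$$
Summing from the last time the maximal entry was below $2h$, we get $z_*\le2h+1+(z_*+T)/4$. Hence $z_*\le4h+T$, which completes the induction. In particular,
$$\sigma\sum_{t<N}X_{ii}^t\le2\beta.\tag{6}$$

1) Each step enlarges the range of dependence by at most $m$, and $Nm\le8^m$ for large $m$. Gauges do not change diagonal entries. If $H[B(i,m)]\preceq0$, then $X_{ii}^t\le1$ for all $t$, so $z_i=0$.

2) Let $q_t$ be the form at $H-\operatorname{diag}z^t$ whose multiplier is the divided difference of $(1+\lambda/\beta)^m$. For $K\in\mathcal M$,
$$0\le q_t(K)\le\sigma^{-1}\|K\|_F^2,\qquad q_t(K)\le\frac m\beta\big(\|K\|_F^2+2\operatorname{tr}KX^tK\big).\tag{7}$$
Move $H$ along a segment with direction $K$. The iterates are differentiable almost everywhere on it. Let $\zeta^t$ and $g$ be the derivatives of $z^t$ and of the diagonal of $X^t$, and put $Z=\operatorname{diag}\zeta^t$.

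Then $g^Tx=q_t(K-Z,\operatorname{diag}x)$ for all $x$, so $\sigma|g|^2\le q_t(K-Z)$ by (7). Consequently
$$|\zeta^{t+1}|^2\le|\zeta^t+\sigma g|^2\le|\zeta^t|^2+2\sigma q_t(K-Z,Z)+\sigma q_t(K-Z)\le|\zeta^t|^2+\sigma q_t(K).$$
Summing and using (7), (1) and (6) gives $|\zeta^t|^2\le(4\Delta+5)m\|K\|_F^2\le6\Delta m\|K\|_F^2$.

3) Comparing eigenvalues shows that $H-\operatorname{diag}z^t\preceq\eta I+h(1+\eta/\beta)^{-m}X^t$. Average over $t$ and use (6). On a ball of radius $r$, the largest eigenvalue of $H-\operatorname{diag}z$ is then at most
$$\eta+2\beta\Delta^{r+1}(1+\eta/\beta)^{-m}.$$
This is at most $2\eta$ when $r\le m/C$ and $C$ is large.

4) The iteration is projected gradient descent on $Q$ for
$$F(x)=\mathbf 1^Tx+\frac\beta{m+1}\operatorname{tr}\Big(I+\frac{H-\operatorname{diag}x}\beta\Big)^{m+1}.$$
As in (7), the Hessian of $F$ on $Q$ lies between $0$ and $\sigma^{-1}I$. The standard descent inequality [13, Ch. 10] gives
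$$F(z^{t+1})\le F(y)+\frac{|z^t-y|^2-|z^{t+1}-y|^2}{2\sigma}.$$
Averaging, and using $z^0=0$, we obtain
$$\mathbf 1^Tz\le\mathbf 1^Ty+\frac{\beta n}{m+1}+\frac{9n}{2T}\le\mathbf 1^Ty+\eta n.\qquad∎$$

Apply Proposition 1 to $H-\operatorname{diag}z_m(H)-2\eta I$, using parts 1)–3) of Lemma 2. This gives the following statement.

**Corollary 2.** *For $h\ge1$ there are $\gamma,C>0$ with the following property. Let $H$ be $\gamma$-admissible and $\Lambda$-Lipschitz with $\|H\|_\infty\le h$. If $\Lambda,p\ge1$ and $m\ge C\log(2\Lambda p)$, then $\mathsf S(H-\operatorname{diag}z_m(H))-4\eta I$ has level $p$.*

The radius $8^m$ of this repair is polynomial in $p$. To make it logarithmic, we compute $z_m$ only at a small scale. At larger scales we replace it by an upper bound that is rarely nonzero.

**Proposition 2.** *There is $\gamma=\gamma(\Delta,\eta)\in(0,\eta]$ with the following property. Let $H_0$ be $\gamma$-admissible and $\Lambda_0$-Lipschitz, with radius $\rho_0$ and $\|H_0\|_\infty\le4$. Suppose that $H_0\preceq\operatorname{diag}y$ for some $y(\theta)\in[0,3]^n$.*

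*Then for every $p\ge C_1=C_1(\Delta,\eta,\Lambda_0,\rho_0)$ there is a bounded $d(\theta)\ge0$ of radius at most $C_1\log p$ such that $\mathsf S^3H_0-\operatorname{diag}d$ has level $p$ and*
$$\mathbb E\mathbf 1^Td\le\mathbb E\mathbf 1^Ty+20\eta n.$$
*Moreover, $d$ is obtained from $H_0$ by universal local formulas that do not involve $y$.*

*Proof.* Put $\ell=\log p$, which we may take large. With $m=\lfloor\log_8\ell\rfloor$, let
$$H_1=\mathsf S(H_0-\operatorname{diag}z_m(H_0))-4\eta I.$$
By Lemma 2 and Corollary 2, $H_1$ has radius at most $\rho_0+\ell$, is $\ell$-Lipschitz, and has level $\ell^c$ for some $c>0$. The expected total damping added is at most $\mathbb E\mathbf 1^Ty+5\eta n$.

We now describe a step that raises the level. Let $H$ be admissible and $\Lambda$-Lipschitz, with radius $\rho$, norm bound $h$ and level $u$. For a target level $u'$, take $m=\lceil C\log(2\Lambda u')\rceil$. Set $\chi_i=1$ if $H[B(i,m)]$ has an eigenvalue above $2\eta$, and $\chi_i=0$ otherwise.

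Lemma 2 gives $z_m(H-2\eta I)\le C\chi$. By Corollary 2 and monotonicity,
$$H'=\mathsf S(H-C\operatorname{diag}\chi)-6\eta I$$
has level $u'$. It is admissible and has radius $\rho+m$. By Lemma 1 it is $C\Delta^{\rho+m}$-Lipschitz.

To bound the cost, note that $H\preceq\eta I+he^{-\eta u}e^{uH}$. Thus $\chi_i=1$ forces
$$he^{-\eta u}\sum_{j\in B(i,m)}(e^{uH})_{jj}>\eta.$$
Summing over $i$ gives
$$\mathbb E\mathbf 1^T\chi\le4h\eta^{-1}\Delta^{m+1}e^{-\eta u}\,n.\tag{8}$$

Apply this step twice. First go from $H_1$ to $H_2$ with $(u,u')=(\ell^c,\ell^2)$. Here $m=O(\log\ell)$, so $H_2$ has radius $O(\ell)$ and Lipschitz constant $e^{O(\ell)}$. Then go from $H_2$ to $H_3$ with $(u,u')=(\ell^2,p)$. Here $m=O(\ell)$.

In both steps $m=o(u)$. By (8), each adds at most $7\eta n$ to the expected damping when $\ell$ is large. The field $H_3$ has the required form, radius and level. The norm bounds at all three stages depend only on $\Delta$ and $\eta$, and hence so does $\gamma$. ∎

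### B. Networks with Independent Weights

For general weights we need a local starting field with property (a). We obtain it from a centralized solution that depends only weakly on distant weights. For $A\in\mathcal M$ put
$$\operatorname{opt}(A)=\min\{\mathbf 1^Ty:y\ge0,\ A\preceq\operatorname{diag}y\}.$$
Then $\kappa=\operatorname{opt}(-\mathcal L)$. By diagonal dominance, $|\operatorname{opt}(A)-\operatorname{opt}(A')|\le\sum_{i,j}|A_{ij}-A'_{ij}|$.

**Lemma 3.** *There is a smooth map $k^\circ$ on $\{A\in\mathcal M:\|A\|_\infty\le1\}$ with the following properties.*

1) *$k^\circ\in[0,3]^n$, $A\prec\operatorname{diag}k^\circ$ and $\mathbf 1^Tk^\circ\le\operatorname{opt}(A)+3\eta n$.*

2) *For every $\alpha>0$ there is $\rho=\rho(\Delta,\eta,\alpha)\ge1$ such that, at every $A=-\mathcal L(w)$,*
$$\sum_i\ \sum_{e\not\subset B(i,\rho)}\Big(\frac{\partial k_i^\circ}{\partial w_e}\Big)^2\le\alpha n.$$

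*Proof.* Let $k^\circ$ minimize
$$\sum_i\Big(k_i+\frac{\eta^2}{k_i}\Big)+\frac{\eta^3}2\operatorname{tr}(\operatorname{diag}k-A)^{-2}$$
over $k>0$ with $\operatorname{diag}k\succ A$. This function has a positive definite Hessian and blows up at the boundary and at infinity. So the minimizer is unique and smooth in $A$. Evaluating the function at an optimal $y$ plus $\eta\mathbf 1$ gives the cost bound.

Put $M=\operatorname{diag}k^\circ-A$ and $X=\eta^3M^{-3}$. Stationarity reads
$$X_{ii}=1-\eta^2/(k_i^\circ)^2.\tag{9}$$
Hence $X_{ii}<1$ and $k_i^\circ>\eta$. If $k_i^\circ\ge3$, then (3), applied to the eigenvalues of $M$ below $1$, gives $X_{ii}\le1/4+\eta^3$. This contradicts (9). So 1) holds, and the spectrum of $M$ lies in $(0,4]$.

Let $A_e=\partial A/\partial w_e$, $\zeta_e=\partial k^\circ/\partial w_e$ and $\Omega=\operatorname{diag}(2\eta^2/(k_i^\circ)^3)$. Then $cI\preceq\Omega\preceq CI$. Let $q$ be the form at $M$ with multiplier
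$$\mu(\lambda,\lambda')=\eta^3\,\frac{\lambda^2+\lambda\lambda'+\lambda'^2}{\lambda^3\lambda'^3}.$$
Differentiating (9) shows that $\zeta_e$ minimizes $\zeta^T\Omega\zeta+q(A_e-\operatorname{diag}\zeta)$.

We split $q$ into a short-range part and a part of small trace. For a large integer $\ell$, put
$$\psi(\lambda)=\big(1-(1-\lambda/4)^\ell\big)^3,\qquad\bar\psi=1-\psi.$$
On $(0,4]$ we have $0\le\psi\le\ell\lambda/4$ and $0\le\bar\psi\le3e^{-\ell\lambda/4}$. Write $q=q_0+q_1$, where the multipliers are
$$\mu_0=\mu\cdot\big(\psi(\lambda)+\bar\psi(\lambda)\psi(\lambda')\big),\qquad\mu_1=\mu\cdot\bar\psi(\lambda)\bar\psi(\lambda').$$
Both forms are positive semidefinite, and they have three further properties.

- Since $\mu_0\le\frac32\ell\eta^3(\lambda^{-3}+\lambda'^{-3})$, inequality (1) gives $q_0(K)\le C\ell\|K\|_F^2$ on $\mathcal M$.
- Since $\mu_1\le C\ell^{-2}\lambda^{-3}\lambda'^{-3}$, we have $q_1(E_{ij})\le C\ell^{-2}X_{ii}X_{jj}\le C\ell^{-2}$.
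- Since $\lambda^3$ divides $\psi$, the value $q_0(K,K')$ on $\mathcal M$ is a sum of terms $\operatorname{tr}(Kg(M)K'g'(M))$ in which $g$ or $g'$ is a polynomial of degree at most $3\ell$. So it vanishes when the supports of $K$ and $K'$ are more than $3\ell$ apart.

Let $\zeta_e^0$ minimize $\zeta^T\Omega\zeta+q_0(A_e-\operatorname{diag}\zeta)$, and put $K_e=A_e-\operatorname{diag}\zeta_e^0$. The minimizer is linear in $A_e$. Comparing with $\zeta=0$ and using the first property gives $\|\sum_ex_eK_e\|_F^2\le C\ell|x|^2$.

Comparing the two minimization problems gives
$$(\zeta_e-\zeta_e^0)^T\Omega(\zeta_e-\zeta_e^0)\le q_1(K_e).$$
By (2) and the second property,
$$\sum_e|\zeta_e-\zeta_e^0|^2\le Cn/\ell.\tag{10}$$

The matrix with columns $\zeta_e^0$ is $(\Omega+U)^{-1}V$, where $U_{ij}=q_0(E_{ii},E_{jj})$ and $V_{ie}=q_0(E_{ii},A_e)$. Here $U\succeq0$, and both $U$ and $V$ have norm at most $C\ell$ and range at most $3\ell+1$.

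Truncate the Neumann series of $(\Omega+U)^{-1}$ so that the error in the product has operator norm at most $\ell^{-1/2}$. The squared Frobenius norm of the error is then at most $n/\ell$. The range of the truncated product is bounded in terms of $\Delta$, $\eta$ and $\ell$. Together with (10), this proves 2) once $\ell$ is large. ∎

Inverse-power barriers are borrowed from spectral sparsification [14], and the last step is the classical decay argument for band matrices [15]. That argument cannot be applied to $q$ itself, for which we have no dimension-free norm bound.

**Theorem 1 (Independent weights).** *For $\Delta\ge3$ and $\varepsilon>0$ there are $c,R_0>0$ with the following property. Let $\mathcal G$ be any undirected graph of maximum degree at most $\Delta$, with independent weights in $[-1,1]$. For every integer $R\ge R_0$ there is a rule $k\ge0$ of radius $R$, depending on $\mathcal G$ and on the weight distributions, such that*
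$$\mathbb E\|k\|_1\le\mathbb E\kappa+\varepsilon n,\qquad\mathbb P(\mathcal L^k\succ0)\ge1-n\exp(-e^{cR}).$$
*In particular, radius $O(\log\log n)$ gives exponential stability with probability at least $1-1/n$.*

*Proof.* Rescale and put $A=-\mathcal L$. Take $\gamma$ from Proposition 2, and then $\rho$ from Lemma 3 with $\alpha=\eta^3\gamma^2$. Write $k^\circ=k^\circ(\mathsf SA(\theta))$. Let $\hat k_i$ be the conditional expectation of $k_i^\circ$ given the $\theta_e$ inside $B(i,\rho)$.

Since $|(\mathsf S\varphi_e)'|\le1/\eta$, the Poincaré inequality in the remaining variables gives
$$\sum_i\mathbb E(k_i^\circ-\hat k_i)^2\le\eta\gamma^2n.$$
So at most $\eta n$ agents have $\mathbb E|k_i^\circ-\hat k_i|>\gamma$. Reset $\hat k_i=3$ for these agents. Lemmas 1 and 3 give $\mathbb E\mathbf 1^T\hat k\le\mathbb E\kappa+7\eta n$.

The vector $\xi=(k^\circ-\hat k)_+$ satisfies $\mathbb E\xi_i\le\gamma$ for all $i$, and $\mathsf SA-\operatorname{diag}\hat k\preceq\operatorname{diag}\xi$. Therefore
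$$H_0=\mathsf S(\mathsf SA-\operatorname{diag}\hat k)$$
meets the hypotheses of Proposition 2, with $y=\mathsf S\xi$, $\rho_0=\rho$ and $\Lambda_0=4\Delta^{\rho+1}/\eta$. Take $p=e^{R/C_1}$. We obtain $d\ge0$ with $\mathbb E\mathbf 1^Td\le21\eta n$ such that $\mathsf S^5A-\operatorname{diag}(\mathsf S^4\hat k+d)$ has level $p$.

Let $g_i=\sum_j|(A-\mathsf S^5A)_{ij}|$ and $\tilde k=\mathsf S^4\hat k+d+g$. Since $A\preceq\mathsf S^5A+\operatorname{diag}g$, the field $A-\operatorname{diag}\tilde k$ has level $p$. Finally, set
$$k=\mathbb E[\tilde k\mid w]+\eta\mathbf 1.$$
By independence, this is a nonnegative rule of radius $R$. Its expected cost is at most $\mathbb E\kappa+34\eta n$.

By Jensen's inequality, $\eta I-\mathcal L^k$ has level $p$. Hence $\mathcal L^k\succ0$ except with probability $4ne^{-\eta p}$, which is at most $n\exp(-e^{cR})$ for large $R$. Choose $\eta\le\varepsilon/(68\Delta)$ and undo the scaling. ∎

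**Remark 2.** Every stabilizing gain satisfies $k_i\ge-\sum_jw_{ij}$. Suppose that no agent is isolated and that the weights have a fixed common law with $\mathbb P(w_e<0)>0$. Then $\mathbb E\kappa$ is at least a constant times $n$, and Theorem 1 gives a multiplicative $(1+\varepsilon)$-approximation in expectation.

### C. Networks with Fair Signs

When the signs are fair, gauge symmetry replaces the centralized solution, and no advance knowledge of the graph is needed.

**Theorem 2 (Universal rule).** *For $\Delta\ge3$ and $\varepsilon>0$ there are $c,R_0>0$ and, for every integer $R\ge R_0$, a universal rule of radius $R$ with real gains $k_i\ge-\Delta$ that has the following property. On every undirected graph of maximum degree at most $\Delta$, with arbitrary fixed magnitudes $|w_e|\le1$ and independent fair signs,*
$$\mathbb E\mathbf 1^Tk\le\mathbb E\kappa_\pm+\varepsilon n,\qquad\mathbb P(\mathcal L^k\succ0)\ge1-n\exp(-e^{cR}).$$

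*Proof.* Write $\mathcal L^k=\operatorname{diag}D-W$ with $D=k+W\mathbf 1$. Since $W$ has zero diagonal, $\mathcal L^k\succeq0$ forces $D\ge0$. Thus $\kappa_\pm=\operatorname{opt}(W)-\mathbf 1^TW\mathbf 1$.

Rescale, and write $w_e=|w_e|\operatorname{sgn}\theta_e$. The field $H_0=\mathsf SW$ satisfies (b), has radius $1$, and is $(\Delta^2/\eta)$-Lipschitz. Apply Proposition 2 with $y=k^\circ(H_0)$ and $p=e^{R/C_1}$. Put
$$g_i=\sum_j|(W-\mathsf S^4W)_{ij}|,\qquad D=\mathbb E[d+g\mid w]+\eta\mathbf 1.$$
As in Theorem 1, $\mathbb E\mathbf 1^TD\le\mathbb E\operatorname{opt}(W)+29\eta n$, and $\operatorname{diag}D\succ W$ except with probability $4ne^{-\eta p}$.

The construction of $D_i$ uses only the weighted ball around $i$ and parameters determined by $\Delta$, $\eta$ and $R$. So $k=D-W\mathbf 1$ is universal. Choose $\eta$ as before and undo the scaling. ∎

## VI. Lower Bounds on the Radius

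On a tree-like ball, an agent cannot tell a balanced signing from a typical one. This is an indistinguishability argument of the kind introduced by Linial [16].

**Theorem 3 (Optimality).** *There is an absolute constant $C$ such that the following hold for all large $R$, with independent fair weights $\pm1$.*

1) *There is a connected graph of maximum degree $4$ with $n\le\exp(e^{CR})$ and $\mathbb E\kappa\le2.9n$ that has the following property. Every rule of radius $R$ with $k_i\ge-4$ and $\mathbb E\mathbf 1^Tk\le2.95n$ leaves $\mathcal L^k$ with a negative eigenvalue with probability at least $1/2$.*

2) *There is a connected cubic graph with $n\le e^{CR}$ and $\mathbb E\kappa\le2.9n$ that has the following property. Every rule of radius $R$ that gives $\mathcal L^k\succeq0$ for all structurally balanced signings satisfies $\mathbb E\mathbf 1^Tk\ge3n$.*

*The rules may depend on the graph.*

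*Proof.* Let $\Gamma_R$ be the graph of Example 1, with $N$ nodes. Put $D_i=\mathcal L^k_{ii}$, so that $\mathbb ED_i=\mathbb Ek_i$.

2) Conditioned on balance, $w_{ij}=s_is_j$ with $s$ uniform. The signs on any forest are then still independent and fair. Every ball of radius $R$ is a tree, so conditioning does not change $\mathbb ED_i$. On a balanced signing,
$$s^T\mathcal L^ks=\sum_iD_i-3N.\tag{11}$$
Hence $\mathbb E\mathbf 1^Tk\ge3N$.

1) Arrange $4^N$ copies of $\Gamma_R$ in a chain. Join consecutive copies by one edge, using distinct attachment nodes within each copy. Each joining edge can be compensated at cost at most $4$. So Example 1 gives $\mathbb E\kappa\le2.9n$ for large $R$.

Let $S_t\ge-8$ be the average of $D_i$ over copy $t$. The average of the $\mathbb ES_t$ is at most $2.95$. By Markov's inequality, at least a fraction $1/600$ of the copies have $\mathbb ES_t\le2.97$.

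Such a copy is balanced with probability at least $2^{-N}$. All balls of radius $R$ in the chain are still trees, so conditioning on this event does not change $\mathbb ES_t$. By Markov's inequality again, $S_t<3$ then has conditional probability at least $1/400$. In that case (11), with $s$ extended by zero outside the copy, gives a negative eigenvalue.

These failure events are independent for copies more than $2R$ apart. We thus have at least $4^N/(600(2R+1))$ independent events, each of probability at least $2^{-N}/400$. Since $N>2R+1$, one of them occurs with probability tending to $1$. ∎

**Remark 3.** Since $\kappa_\pm\le\kappa$, part 1) shows that the failure bounds of Theorems 1 and 2 are optimal up to the constant $c$, for $\Delta\ge4$ and $\varepsilon\le0.05$.

Part 2) shows that the rule in Theorem 1 must depend on the distributions, because deterministic weights are independent.

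Independence cannot be dropped either. On $\Gamma_R$, choose a fair signing or a uniform balanced signing, each with probability $1/2$. Then $\mathbb E\kappa\le2.95n$. By (11), a nonnegative rule of radius $R$ that succeeds with probability $1-o(1)$ has expected cost at least $(3-o(1))n$.

Table I summarizes the results.

| Weights | Known in advance | Gains | Radius |
|---|---|---|---|
| Independent | Graph and distributions | Nonnegative | $\Theta(\log\log n)$ |
| Independent fair signs | Bounds on degree and size | Real | $\Theta(\log\log n)$ |
| Worst case or dependent | Graph and distribution | Nonnegative | $\Omega(\log n)$ |

*Table I. Radius needed for stability with high probability at cost within $\varepsilon n$ of the optimum, for fixed $\Delta\ge4$ and small fixed $\varepsilon$.*

## VII. Concluding Remarks

For undirected signed networks of bounded degree with bounded independent weights of known distribution, weights beyond $O(\log\log n)$ hops are almost worthless for choosing self-loop gains. On some networks, weights at that distance are indispensable.

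The results concern information and not computation. The constants are large, and we have not shown that the rules can be evaluated efficiently. The universal rule controls the net gain and may use negative entries. Directed networks, for which the stabilizing gains need not form a convex set, and networks of unbounded degree remain open.
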